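# A Maximum Principle for the Triangle Inequality in Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several neural architectures for goal-conditioned reinforcement learning (GCRL) rest on a theorem of Liu, Feng, Liu and Stone: under sparse rewards, the negated optimal action-value function satisfies the triangle inequality. The theorem allows stochastic dynamics, discounting, and episodes that continue after the goal is reached. Its existing proof joins two optimal policies at a random hitting time and estimates the two parts of the resulting return. In this work, we prove the full theorem by subtracting two Bellman equations and taking a supremum. The argument is a few lines long and uses no stopping time or switching policy. It also gives a sharper inequality and applies when a goal is a set of state-action pairs.

## 1 Introduction

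In goal-conditioned reinforcement learning (GCRL), one agent learns a family of tasks that share their dynamics and differ in their goal. The optimal values of these tasks constrain one another. Liu et al. (2023) showed that when goals are state-action pairs,

$$Q^*(x,y)+Q^*(y,z)\le Q^*(x,z).$$

This is their main theorem, and it motivates their metric residual network (MRN).

For shortest paths, such an inequality holds because a route through $y$ is one way to get from $x$ to $z$. In the present setting, however, the left-hand side need not be the return of that route. The term $Q^*(x,y)$ includes rewards collected after arrival at $y$, and the term $Q^*(y,z)$ restarts the discounting. Moreover, the arrival time is random and may be infinite. A proof by concatenation has to account for each of these effects.

In this work, we instead fix the two goals $y,z$ and ask at which starting point $Q^*(\cdot,y)$ exceeds $Q^*(\cdot,z)$ the most. The Bellman equation shows that if there is any excess, it is largest at $y$. This is the classical maximum principle for Markov chains, applied to the optimality equation (see Sec. 4). Our contributions are as follows:

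- We give a simpler proof of the triangle inequality with no added assumptions. It also yields a sharper bound.
- We use the same proof to obtain a triangle inequality for general goal mappings under stochastic dynamics. A two-state example shows that the reduction Liu et al. propose for general goal mappings can fail.
- For completeness, we shorten the proof of their second theorem, the universal approximation property of MRN. The construction there remains theirs.

## 2 Preliminaries

This section fixes the model and recalls the one standard fact that we use.

### 2.1 Goal-Conditioned Reinforcement Learning

Let $\mathcal S,\mathcal A,\mathcal G$ be the spaces of states, actions and goals, and put $\mathcal X=\mathcal S\times\mathcal A$. After the pair $x_t=(s_t,a_t)$, the next state is drawn from a Markov kernel $T(\cdot\mid x_t)$. An onto map $M:\mathcal X\to\mathcal G$ with measurable fibers determines the reward:

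$$R(x,g)=\begin{cases}0 & M(x)=g,\\ -1 & M(x)\ne g.\end{cases}$$

The process runs forever, whether or not the goal has been reached. For a discount factor $0\le\gamma<1$, define

$$Q^\pi(x,g)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tR(x_t,g)\;\Big|\;x_0=x\Big],\qquad Q^*(x,g)=\sup_\pi Q^\pi(x,g).$$

Policies may be randomized and history-dependent. Since each reward is $0$ or $-1$,

$$-\frac1{1-\gamma}\le Q^*(x,g)\le 0. \tag{1}$$

### 2.2 The Bellman Equation

For a fixed goal, the model is an ordinary discounted Markov decision process (MDP) with bounded rewards. Its Bellman optimality equation is

$$Q^*(x,g)=R(x,g)+\gamma\,\mathbb E_{s'\sim T(\cdot\mid x)}\Big[\sup_{a'}Q^*\big((s',a'),g\big)\Big]. \tag{2}$$

This holds for countable state spaces (Puterman 1994, Sec. 6.2). It also holds for Borel spaces, kernels and rewards, with universally measurable policies (Bertsekas and Shreve 1978, Ch. 9). Finally, it holds whenever each goal has an optimal policy, as Liu et al. suppose.

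Eq. (2) concerns one goal at a time and is valid for any bounded measurable reward. Appendix A.4 recalls its short derivation in a form that covers all three cases.

## 3 A Maximum Principle for GCRL

Sec. 3.1 treats the triangle inequality, and Sec. 3.2 treats the approximation theorem. We write $t_+=\max(t,0)$.

### 3.1 The Triangle Inequality

**When goals are state-action pairs.** Here $\mathcal G=\mathcal X$ and $M$ is the identity. For intuition, consider the gap

$$u(x)=Q^*(x,y)-Q^*(x,z).$$

At any $x\neq y$, the goal $y$ pays the lowest possible reward. A positive gap at $x$ must therefore come from the next step, and it shrinks by a factor $\gamma$ on the way. So the largest gap, if positive, can only occur at $y$, where it is at most $-Q^*(y,z)$. Appendix A.1 gives the complete proof.

**Theorem 1** (Liu et al. 2023, Thm. 1). *Let $\mathcal G=\mathcal X$ and let $M$ be the identity. For all $x,y,z\in\mathcal X$,*

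$$Q^*(x,y)+Q^*(y,z)\le Q^*(x,z). \tag{3}$$

The proof passes through the sharper bound

$$Q^*(x,y)-Q^*(x,z)\le\big(Q^*(y,y)-Q^*(y,z)\big)_+, \tag{4}$$

which keeps the self-value $Q^*(y,y)$. This value is negative when $\gamma>0$ and the agent cannot remain at $y$.

**When goals are sets of state-action pairs.** For a general $M$, the goal $g$ pays the lowest possible reward everywhere outside $M^{-1}(g)$. The argument therefore applies with this set in place of the point $y$.

**Proposition 1.** *For any $M$ and $T$ as in Sec. 2.1, all $x\in\mathcal X$ and all $g,g'\in\mathcal G$,*

$$Q^*(x,g)+\inf_{y:\,M(y)=g}Q^*(y,g')\le Q^*(x,g'). \tag{5}$$

See Appendix A.2 for the proof.

**Toy example.** Take $0<\gamma<1$, two states, and a single action that swaps them. Write $\mathcal X=\{y,z\}$. With point goals,

$$Q^*(y,y)=-\frac{\gamma}{1-\gamma^2},\qquad Q^*(y,z)=-\frac1{1-\gamma^2}.$$

Eq. (3) bounds the gap $u$ by $1/(1-\gamma^2)$, which diverges as $\gamma\to1$. Eq. (4) gives its exact maximum, $1/(1+\gamma)$.

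The example also shows why we treat general goals directly. Separately from their theorem, Liu et al. (2023, Sec. 3.1) assert that deterministic dynamics imply

$$Q^*(x,g)=\sup_{x':\,M(x')=g}Q^*(x,x').$$

If $M$ sends both $y$ and $z$ to $g$, then at $x=y$ the left side is $0$ and the right side is $-\gamma/(1-\gamma^2)$. An agent can stay inside a set without staying at any one of its points. Neither Theorem 1 nor Proposition 1 depends on this identity.

### 3.2 Universal Approximation

A *quasipseudometric* is a nonnegative function on $\mathcal X\times\mathcal X$ that vanishes on the diagonal and satisfies $\nu(x,z)\le\nu(x,y)+\nu(y,z)$. MRN uses functions of the form

$$d=d_{\rm sym}+d_{\rm asym},\qquad d_{\rm asym}(x,y)=\max_{1\le i\le K}\big(h_i(x)-h_i(y)\big)_+, \tag{6}$$

where $d_{\rm sym}$ is a metric and $h_i:\mathcal X\to\mathbb R$.

**Theorem 2** (Liu et al. 2023, Thm. 2). *Let $\nu$ be a continuous quasipseudometric on a compact space $\mathcal X$, and let $\epsilon>0$. Some quasipseudometric $d$ of the form (6) satisfies $|d-\nu|\le\epsilon$ everywhere.*

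Following Liu et al., we take the $h_i$ to be distances to finitely many landmarks, as in Fréchet's (1910) embedding. Our one change is to choose the landmarks from an open cover defined by $\nu$ itself. This removes the need for a modulus of continuity (Appendix A.3).

## 4 Related Work

The use of shortest-path structure in goal-reaching goes back to Kaelbling (1993). Wang and Isola (2022) and Wang et al. (2023) study the triangle inequality for optimal costs accumulated until the goal is first reached. The latter explain it in one sentence, by restricting to plans that pass through the intermediate point. As noted in Sec. 1, that explanation needs further estimates in the discounted, non-terminating model.

The closest work is the proof of Liu et al. (2023), which supplies those estimates. It selects optimal Markov policies and builds a history-dependent policy that switches between two of them on reaching $y$. It then splits the return at the hitting time, which uses the strong Markov property. Finally, it bounds the two parts separately and compares the result with the optimal Markov policy for $z$. Valieva and Banerjee (2024) follow the same plan for shaped rewards. Myers et al. (2024) prove a triangle inequality for logarithmic ratios of discounted occupancies in discrete models, through a waypoint lemma that generalizes hitting times. Our proof replaces the switching policy, the hitting time and both estimates by the single inequality (7) below.

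The tools we use are classical. For uncontrolled chains, the idea that a potential is controlled by its values where its source is located is the domination, or complete maximum, principle (Kemeny, Snell and Knapp 1976; Shparo 1966). Passing a uniform bound through the Bellman operator at the price of a factor $\gamma$ is the step behind Blackwell's (1965) contraction argument. Bellman-type recursions also establish the metric axioms for bisimulation distances, a different family of functions (Ferns, Panangaden and Precup 2004). Our contribution is the application of the maximum principle to Theorem 1, which we have not seen elsewhere.

## 5 Conclusion

The triangle inequality for $Q^*$ follows from a one-step comparison of two goals: the advantage of $y$ over $z$, if there is any, peaks at $y$. The same comparison accounts for nonzero self-values and for goal sets. It would be interesting to know whether a critic that enforces the sharper Eq. (4) learns faster than one that enforces only Eq. (3).

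## Appendix A: Theory

### A.1 Proof of Theorem 1

**Theorem 1.** *Let $\mathcal G=\mathcal X$ and let $M$ be the identity. Then $Q^*(x,y)+Q^*(y,z)\le Q^*(x,z)$ for all $x,y,z\in\mathcal X$.*

*Proof.* Fix $y,z$. Put $u(x)=Q^*(x,y)-Q^*(x,z)$ and $m=\sup_x u(x)$, which is finite by (1).

The inequality $Q^*(\cdot,y)\le Q^*(\cdot,z)+m$ is preserved by suprema and expectations. Also, $R(x,y)=-1\le R(x,z)$ whenever $x\ne y$. Subtracting the Bellman equations (2) for the two goals thus gives

$$u(x)\le R(x,y)-R(x,z)+\gamma m\le\gamma m\qquad\text{for all }x\ne y. \tag{7}$$

Hence $m\le\max\{\gamma m,\,u(y)\}$. Since $\gamma<1$, either $m\le0$ or $m\le u(y)$. For every $x$, it follows that

$$Q^*(x,y)-Q^*(x,z)\le\big(Q^*(y,y)-Q^*(y,z)\big)_+\le-Q^*(y,z),$$

where the last step uses $Q^*\le0$. This proves both (4) and (3). ∎

### A.2 Proof of Proposition 1

**Proposition 1.** *For all $x\in\mathcal X$ and $g,g'\in\mathcal G$, we have $Q^*(x,g)+\inf_{y\in M^{-1}(g)}Q^*(y,g')\le Q^*(x,g')$.*

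*Proof.* Put $u=Q^*(\cdot,g)-Q^*(\cdot,g')$, $m=\sup u$, and $c=-\inf_{y\in M^{-1}(g)}Q^*(y,g')\ge0$. Outside $M^{-1}(g)$ the reward for $g$ is $-1$, so $u\le\gamma m$ as in (7). On $M^{-1}(g)$ we have $u\le-Q^*(\cdot,g')\le c$. Thus $m\le\max\{\gamma m,c\}$, which forces $m\le c$. ∎

### A.3 Proof of Theorem 2

**Theorem 2.** *For every $\epsilon>0$, a continuous quasipseudometric $\nu$ on a compact space is uniformly within $\epsilon$ of a quasipseudometric of the form (6).*

*Proof.* The set $U_\xi=\{y:\nu(y,\xi)+\nu(\xi,y)<\epsilon\}$ is open and contains $\xi$. Choose a finite subcover $U_{\xi_1},\dots,U_{\xi_K}$ and put $h_i=\nu(\cdot,\xi_i)$.

The triangle inequality gives $h_i(x)-h_i(y)\le\nu(x,y)$ for every $i$. For an index $i$ with $y\in U_{\xi_i}$, it also gives

$$\nu(x,y)\le\nu(x,\xi_i)+\nu(\xi_i,y)<h_i(x)-h_i(y)+\epsilon.$$

As $\nu\ge0$, we obtain $\nu-\epsilon\le d_{\rm asym}\le\nu$. Take $d_{\rm sym}=\min(\rho,\epsilon)$ for any metric $\rho$ on the set $\mathcal X$. Then $|d-\nu|\le\epsilon$.

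Finally, each function $(h_i(x)-h_i(y))_+$ is a quasipseudometric, because $(a+b)_+\le a_++b_+$. Finite maxima and sums preserve the axioms, so $d$ is a quasipseudometric too. ∎

### A.4 Derivation of Eq. (2)

We include this textbook argument to show exactly what Eq. (2) requires. Fix a goal and omit it from the notation. Let $V^\pi(s)$ be the return of $\pi$ from the state $s$, and let $V^*=\sup_\pi V^\pi$.

It suffices that, for each $\epsilon>0$, some policy $\pi_\epsilon$ satisfies $V^{\pi_\epsilon}\ge V^*-\epsilon$ at every state. This is immediate when an optimal policy exists. In the countable and Borel models of Sec. 2.2, such a policy always exists and can be chosen stationary (Puterman 1994, Sec. 6.2; Bertsekas and Shreve 1978, Ch. 9). The function $V^*$ is then a uniform limit of the $V^{\pi_\epsilon}$, so its expectations are defined.

Conditioning on the first transition gives

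$$Q^\pi(x)=R(x)+\gamma\,\mathbb E_{s'\sim T(\cdot\mid x)}\big[V^{\pi'}(s')\big],$$

where $\pi'$ is the continuation of $\pi$ after $x$. Every continuation satisfies $V^{\pi'}\le V^*$, and we may take $\pi'=\pi_\epsilon$. Therefore $Q^*(x)=R(x)+\gamma\,\mathbb E[V^*(s')]$. When the $\pi_\epsilon$ are stationary, this also shows that restricting to stationary policies leaves $Q^*$ unchanged.

Lastly, $V^*(s)=\sup_aQ^*(s,a)$. Indeed, $V^\pi(s)$ is an average of $Q^\pi(s,a)$ over the first action, and each $Q^\pi(s,a)$ is itself the return of a policy started at $s$. Substituting gives Eq. (2). ∎
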